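\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\uT}{\underline T_n}

\title{Honest and optimal detection of relevant changes in the mean of non-stationary processes: the mass excess without conditions on the roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hypothesis that the mean of a non-stationary time series exceeds its initial value by more than $c$ during at most a fraction $\Delta$ of the time. The existing test relies on conditions on the points where the level $c$ is attained. We remove these conditions. For trends in a H\"older ball of order $\beta$ we prove a pivotal central limit theorem which holds uniformly over the ball, and we find the threshold on its rate. The resulting test has exact asymptotic level on the whole boundary of the hypothesis. We then construct a uniformly valid confidence bound for the excess time which adapts to the shape of the trend. At roots of any order $v$ its error is of order $n^{-\beta/((2\beta+1)(v+1))}$, and we prove a matching lower bound. Finally, we determine the minimax power, including the constant, against alternatives with a fixed surplus of excess time and at roots with $v+1>\beta$. It equals the minimax power for testing the initial value alone.
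\end{abstract}

\section{Introduction}\label{sec1}

The mean of a long time series is rarely exactly constant, and it is often more useful to ask whether it has changed by an amount that matters. Dette and Wied (2016) treated this question for an abrupt change. For gradual changes, Dette and Wu (2019) considered the model
\begin{equation}\label{model}
X_{i,n}=\mu(i/n)+\epsilon_{i,n},\qquad i=1,\dots,n,
\end{equation}
with locally stationary errors, and measured relevance by the \emph{mass excess}
\[
T_c=T_c(\mu)=\lambda\{t\in[0,1]:\mu(t)-\mu(0)>c\},
\]
where $\lambda$ is Lebesgue measure (their notation is $T_c^+$). For given $c>0$ and $\Delta\in(0,1)$ the hypotheses are
\begin{equation}\label{hyp}
H_0:T_c\le\Delta\qquad\text{versus}\qquad H_1:T_c>\Delta .
\end{equation}

The main result of Dette and Wu (2019), their Theorem 4.1, is a central limit theorem for a smoothed plug-in estimator of $T_c$, from which they derive a bootstrap test. It concerns a fixed, piecewise strictly monotone trend with three continuous derivatives, for which the equation $\mu(t)-\mu(0)=c$ has finitely many roots of finite order. A root has order $v$ if the first non-vanishing derivative there is the $(v+1)$st, and it is \emph{regular} if $v=0$. The level of the test is established pointwise in $\mu$, and optimality is not addressed. Moreover, the part of the theorem on which the test rests is in effect a result about regular roots. Its bandwidth conditions cannot be met if the maximal order is $v\ge2$, and for $v=1$ the type I error can tend to one (Remark \ref{remDW}).

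In this paper the trend is only assumed to lie in a H\"older ball of order $\beta$. There may be infinitely many roots, roots of infinite order, or whole intervals of roots. Our procedures are \emph{honest}, that is, they keep their level uniformly over the ball. With
\begin{equation}\label{rates}
b_n=n^{-1/(2\beta+1)},\qquad r_n=b_n^\beta=(nb_n)^{-1/2},\qquad \psi_n=(\log n/n)^{\beta/(2\beta+1)},
\end{equation}
the results are as follows.
\begin{itemize}
\item[(i)] The level which is exceeded for a fraction $\Delta$ of the time has a uniformly asymptotically normal estimator. This gives a test of exact asymptotic level at every trend with $T_c=\Delta$. The rate may be slower than $\psi_n$ by an arbitrarily slowly diverging factor, and the rate $\psi_n$ itself is impossible. We also obtain the limit law of the estimated mass excess at roots of every order. It is not Gaussian if $v\ge1$.
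\item[(ii)] There is an honest lower confidence bound for $T_c$ whose error at each trend is governed by the time which that trend spends near the level $c$, on the scale $r_n$. At roots of maximal order $v$ the error is $O_P(r_n^{1/(v+1)})$. No logarithm is lost and $v$ need not be known.
\item[(iii)] Against the alternatives $T_{c+xr_n}\ge\Delta+\varepsilon$, and against local alternatives at roots with $v+1>\beta$, we find the limiting minimax power exactly. It depends on the errors only through their long-run variance at $t=0$. To first order, nothing is lost in these cases by not knowing the trend away from the origin.
\end{itemize}

Later work on relevant gradual changes has dealt with other functionals, such as the maximal deviation [B\"ucher, Dette and Heinrichs (2021), Bastian and Dette (2025)] and the existence of a stable interval [Heinrichs (2026)]. Most distribution theory for rearrangements and level sets assumes a non-vanishing derivative [Dette, Neumeyer and Pilz (2006), Mason and Polonik (2009), Chernozhukov, Fern\'andez-Val and Galichon (2010), Chen and Gao (2025)] or a differentiable volume function [Munch and Gerds (2026)]. Dette, Kroll and Volgushev (2026) treat the opposite case of a completely flat target, for histograms and copulas. Honest statements about level sets can be based on uniform confidence bands, as in Mammen and Polonik (2013). For our problem a band of width $\psi_n$ gives the error $\psi_n^{1/(v+1)}$, and it does not resolve the scale $r_n$ in (ii) and (iii). We are not aware of earlier optimality results for \eqref{hyp}.

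Several of our tools are known. The uniform limit theorem in (i) is an elementary consequence of the sup-norm contraction property of rearrangements [see Anevski and Foug\`eres (2019)], once $\mu(0)$ is given its own bandwidth. Our confidence bound for $\mu(0)$ is the optimal recovery construction of Donoho (1994), in the one-sided form of Armstrong and Koles\'ar (2018). Unbiased estimation of a smooth approximation to a non-smooth functional goes back to Lepski, Nemirovski and Spokoiny (1999). Jin (2008) and Carpentier and Verzelen (2019) use this idea to count non-zero normal means, and we implement it with a deconvolution kernel as in Stefanski and Carroll (1990). Avoiding logarithms by integrating pointwise exponential bounds is familiar from Audibert and Tsybakov (2007) and Rigollet and Vert (2009). The lower bounds use two-point and mixture arguments as in Low (1997) and Lepski and Tsybakov (2000). The main new step is to bound every error of the deconvolution relative to one local quantity, which can itself be estimated up to a constant factor at every trend. This is what makes conditions on the roots unnecessary.

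Section \ref{sec2} introduces the assumptions and estimators. Section \ref{sec3} contains the limit theorems, Section \ref{sec4} the confidence bound, which is our main result, and Section \ref{sec5} its optimality. Extensions and limitations are discussed in Section \ref{sec6}. The proofs are in Section \ref{sec7} and the appendix.

\section{Basic assumptions and estimators}\label{sec2}

\subsection{The mass excess and its quantile}

Define $T_u(\mu)$ as above for all real $u$, and let $q(\mu)=\inf\{u:T_u(\mu)\le\Delta\}$. The map $u\mapsto T_u$ is non-increasing and right-continuous, so
\begin{equation}\label{dual}
T_u(\mu)>\Delta\iff q(\mu)>u .
\end{equation}
If $\mu$ is continuous and $T_c(\mu)=\Delta$, then $q(\mu)=c$. Indeed, for $0<u<c$ the open set $\{u<\mu-\mu(0)<c\}$ is not empty, so that $T_u>\Delta$.

\subsection{The trend and the error process}

Let $\beta>0$, let $k$ be the largest integer strictly smaller than $\beta$, and put
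\[
[f]_\beta=\sup_{s\ne t}\frac{|f^{(k)}(s)-f^{(k)}(t)|}{|s-t|^{\beta-k}} .
\]
The class $\HH$ consists of all $\mu:[0,1]\to\mathbb R$ with $[\mu]_\beta\le L$ and, if $\beta>1$, with $\|\mu'\|_\infty\le M$. We call $\mu$ \emph{interior} if these inequalities are strict.

Fix $\alpha\in(0,1)$. A sequence of tests $\varphi_n$, or of lower confidence bounds $\uT$, is \emph{honest} if, respectively,
\[
\limsup_{n\to\infty}\sup_{\mu\in\HH:\,T_c(\mu)\le\Delta}\E_\mu\varphi_n\le\alpha,
\qquad
\limsup_{n\to\infty}\sup_{\mu\in\HH}\p_\mu(\uT>T_c(\mu))\le\alpha .
\]
An honest bound gives the honest test $\mathbf 1(\uT>\Delta)$. We write $\Phi$ for the standard normal distribution function and $z_p=\Phi^{-1}(p)$. The symbols $o_P$ and $O_P$ are uniform in $\mu\in\HH$ unless $\mu$ is said to be fixed. The law of the errors does not depend on $\mu$ and satisfies the following condition.

\begin{assumption}\label{A1}
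There are a continuous function $\sigma:[0,1]\to(0,\infty)$, a positive sequence $g_n=O(n^\vartheta)$ with $\vartheta<\beta/(2\beta+1)$ and, on a suitable probability space, Brownian motions $W=W_n$ such that
\[
\sup_{t\in[0,1]}\Big|n\int_0^t\epsilon_{\lceil ns\rceil,n}\,ds-\sqrt n\int_0^t\sigma(s)\,dW(s)\Big|=o_P(g_n).
\]
\end{assumption}

The errors in Assumption 2.2 of Dette and Wu (2019) are locally stationary, with a filter that is bounded and Lipschitz in $\mathcal L_4$, geometrically decaying $\mathcal L_4$ dependence measure and positive Lipschitz long-run variance $\sigma^2$. For such errors, Proposition 5 of Zhou (2013) provides independent standard normal variables $\xi_j$ with
\[
\max_{i\le n}\Big|\sum_{j\le i}\big(\epsilon_{j,n}-\sigma(j/n)\xi_j\big)\Big|=o_P(n^{1/4}\log^2n).
\]
Taking $W$ with increments $\xi_j/\sqrt n$ adds an error $O_P(\sqrt{\log n})$. Hence Assumption \ref{A1} holds with $g_n=n^{1/4}\log^2n$ for every $\beta>1/2$. The setting of Dette and Wu (2019) is contained in the case $\beta=3$.

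\subsection{Estimation of the trend, the initial value and the variance}

Let $X_n(s)=X_{\lceil ns\rceil,n}$, and let $Q_0,Q_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For $1/h\in\mathbb N$ divide $[0,1]$ into cells of length $h$. The trend is estimated by a least squares polynomial of degree $k$ on each cell,
\[
\hat\mu_h(t)=\int_0^1P_h(t,s)X_n(s)\,ds .
\]
Here $P_h(t,s)=h^{-1}\sum_{l\le k}Q_l(t/h-j+1)Q_l(s/h-j+1)$ if $s$ and $t$ both lie in the $j$th cell, and $P_h(t,s)=0$ if they lie in different cells. The initial value is estimated separately by
\begin{equation}\label{base}
\check\mu=\int_0^RK(s)X_n(ws)\,ds ,
\end{equation}
where $w$ is a bandwidth and $K$ is a kernel of bounded variation on $[0,R]$.

The variance estimator is of difference type, in the spirit of Wu and Zhao (2007). Put $m=\lceil(\log n/b_n)^{1/3}\rceil$ and
\[
U_j=\sqrt{n/m^3}\int_0^1Q_{k+1}(s)X_n\big((j-1+s)/m^3\big)\,ds,\qquad j=1,\dots,m^3 .
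\]
Divide $[0,1]$ into $m$ equal intervals. On the $i$th interval let $\hat\sigma^2(t)$ be the average of $U_j^2$ over $(i-1)m^2<j\le im^2$. By Lemma \ref{lemexp}, $\|\hat\sigma-\sigma\|_\infty=o_P(1)$.

\section{Limit distributions for arbitrary roots}\label{sec3}

In this section the kernel satisfies $\int K(s)s^j\,ds=\mathbf 1(j=0)$ for $j=0,\dots,k$. We write $\rho_n=(nw)^{-1/2}$, $\tau=\sigma(0)\|K\|_2$, $\hat\tau=\hat\sigma(0)\|K\|_2$ and
\[
\hat T_u=\lambda\{t:\hat\mu_h(t)-\check\mu>u\},\qquad \hat q=\inf\{u:\hat T_u\le\Delta\}.
\]
The null hypothesis is rejected if
\begin{equation}\label{test1}
\hat q>c+z_{1-\alpha}\hat\tau\rho_n,\qquad\text{equivalently}\qquad \hat T_{c+z_{1-\alpha}\hat\tau\rho_n}>\Delta .
\end{equation}
Thus the critical value is added to $c$ rather than to $\Delta$. The test does not use $L$ or $M$. The next condition serves to describe the law of $\hat T_c$. It is not needed for the uniform validity of the test.

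\begin{assumption}\label{A2}
For some $\gamma>0$ and $A_+,A_-\ge0$ we have, as $s\downarrow0$,
\[
s^{-\gamma}(T_c-T_{c+s})\to A_+,\qquad s^{-\gamma}(T_{c-s}-T_c)\to A_- .
\]
\end{assumption}

Suppose that there are finitely many roots $t_l\in(0,1)$, and that $\mu(t)-\mu(t_l)\sim a_l(t-t_l)^{v_l+1}$ with $a_l\ne0$. Let $v=\max_lv_l$. Then Assumption \ref{A2} holds with
\begin{equation}\label{Apm}
\gamma=\frac1{v+1},\qquad A_\pm=\sum_{l:\,v_l=v}j_l^\pm|a_l|^{-\gamma},
\end{equation}
where $j_l^\pm\in\{0,1,2\}$ is the number of sides of $t_l$ on which $\pm(\mu-\mu(t_l))$ is locally positive.

\begin{theorem}\label{thm1}
Let Assumption \ref{A1} hold, and let $\rho_n\to0$ and $g_n\rho_n=O(1)$.

(a) If $h\asymp(\log n/n)^{1/(2\beta+1)}$ and $\rho_n/\psi_n\to\infty$, then
\[
\sup_{\mu\in\HH}\sup_{y\in\mathbb R}\Big|\p_\mu\Big(\frac{\hat q-q(\mu)}{\hat\tau\rho_n}\le y\Big)-\Phi(y)\Big|\to0
\]
and
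\[
\sup_{\mu\in\HH}\Big|\p_\mu\big(\eqref{test1}\text{ rejects}\big)-\Phi\Big(\frac{q(\mu)-c}{\tau\rho_n}-z_{1-\alpha}\Big)\Big|\to0 .
\]
In particular the test is honest and consistent, and its rejection probability tends to $\alpha$ uniformly on $\{\mu\in\HH:T_c(\mu)=\Delta\}$.

(b) Let $\mu\in\HH$ be fixed and satisfy Assumption \ref{A2}. Let the bandwidths be as in (a), or let $h\asymp b_n$ and $\rho_n/r_n\to\infty$. Then, with $Z$ standard normal,
\[
\rho_n^{-\gamma}(\hat T_c-T_c)\Longrightarrow\Lambda(\tau Z),\qquad
\Lambda(y)=\begin{cases}A_-|y|^\gamma,&y\le0,\\-A_+y^\gamma,&y>0.\end{cases}
\]
If $T_c=\Delta$ and $A_+,A_->0$, the rejection probability of \eqref{test1} tends to $\alpha$.
\end{theorem}

\begin{remark}
Let $\beta=3$, let all roots be regular, and let $b$ be any local linear bandwidth allowed in Theorem 4.1(a) of Dette and Wu (2019). Take $w=b$ and $h\asymp b_n$, and let $K$ be their boundary kernel $\bar K^*$, built for instance from the Epanechnikov kernel. Their conditions imply those of part (b). The limit is then normal with variance $\tau^2(\sum_l|\mu'(t_l)|^{-1})^2$. In their notation this is $\sigma_2^{2,+}$, whereas their estimator has the larger variance $\sigma_1^{2,+}+\sigma_2^{2,+}$ at the same rate.
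\end{remark}

\begin{remark}\label{remDW}
We explain why non-regular roots needed a new treatment. The estimator of Dette and Wu (2019) is
\[
\tilde T=\frac1N\sum_{i=1}^N\mathbb K\Big(\frac{\tilde\mu_b(i/N)-\tilde\mu_b(0)-c}{h_d}\Big),
\]
where $\tilde\mu_b$ is a bias-corrected local linear estimator and $\mathbb K$ is the distribution function of a symmetric kernel on $[-1,1]$. Their Theorem 4.1(a) asserts a centered normal limit for $\sqrt{nb}\,h_d^{v/(v+1)}(\tilde T-T_c)$. Its conditions imply
\[
nb^7\to0,\qquad (nb)^{-1/2}=o(h_d),\qquad h_d=o(b^{v+1}).
\]
The last two relations give $nb^{2v+3}\to\infty$, which contradicts the first if $v\ge2$.

For $v=1$ the conditions hold with $N=n$, $b=n^{-1/6}$ and $h_d=n^{-3/8}$. Take a non-negative kernel and a smooth trend with $0<T_c<1$ whose roots are regular, except for one non-degenerate local maximum $t_1$. The error of $\tilde\mu_b$ is uniformly $o_P(h_d)$ at $0$ and near the roots, and $o_P(1)$ elsewhere. The regular roots contribute $O_P(h_d)$ to $\tilde T-T_c$. The substitution $t=t_1+h_d^{1/2}s$ therefore gives
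\[
h_d^{-1/2}(\tilde T-T_c)\to\int\mathbb K(\mu''(t_1)s^2/2)\,ds>0\qquad\text{in probability}.
\]
So the normalized statistic diverges like $\sqrt{nb}\,h_d=n^{1/24}$. Their critical value for $\tilde T-\Delta$ is of order $(nbh_d)^{-1/2}=o(h_d^{1/2})$. For $\Delta=T_c$ their test thus rejects with probability tending to one. Part (b) of their theorem is centered at a smoothed version of $T_c$ and is not affected by this example.
\end{remark}

\section{Deconvolution and an adaptive confidence bound}\label{sec4}

Theorem \ref{thm1} makes the error at $t=0$ dominate by undersmoothing. We now work on the scale $r_n$ itself, where neither the bias nor the noise in $\hat\mu_h$ is negligible. The difficulty of a trend is measured by
\[
D_n(\mu)=\int_0^1\exp\Big(-\frac{|\mu(t)-\mu(0)-c|}{r_n}\Big)dt
=\int_0^\infty e^{-s}\,\lambda\{|\mu-\mu(0)-c|\le sr_n\}\,ds .
\]
We always have $0<D_n\le1$, and Assumption \ref{A2} implies $D_n=O(r_n^\gamma)$.

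For $1\le R\le\infty$ let
\begin{equation}\label{Gam}
\Gamma_R=\inf\{\|f\|_{L^2[0,R)}:\ f(0)=1,\ [f]_\beta\le1\text{ on }[0,R)\},\qquad\Gamma=\Gamma_\infty,
\end{equation}
and let $\phi_R$ be the minimizer (Lemma \ref{lemrec}). For $x>0$ define
\[
\pi(x)=\Phi\Big(\frac{\Gamma x}{\sigma(0)}\Big(\frac x{2L}\Big)^{1/(2\beta)}-z_{1-\alpha}\Big).
\]
This is the limiting minimax power of a one-sided test for the single value $\mu(0)$ at distance $xr_n$. For $\beta\le1$ we have $\phi_R(t)=(1-t^\beta)_+$ and $\Gamma^2=2\beta^2/((\beta+1)(2\beta+1))$.

Our procedure uses cells so short that the bias of $\hat\mu_h$ is a small multiple of $r_n$. The noise is then a large multiple of $r_n$, and its effect on the mass excess is removed by deconvolution. For $a,\nu\in(0,1]$ let $H_a$ be the continuous function which equals $0$ on $(-\infty,a]$, equals $1$ on $[2a,\infty)$ and is linear in between. For $V\ge0$ put
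\[
\Psi_V=H_a*\kappa_V,\qquad
\kappa_V(z)=\frac1{2\pi}\int_{\mathbb R}\exp\big(-\mathrm i\omega z-\nu^4\omega^4+V\omega^2/2\big)\,d\omega .
\]

\begin{algorithm}\label{alg}
The tuning constants $x_0,\alpha_0,R,a,\ell,\nu,C_1,C_2$ are specified in Section \ref{sec72}.

(1) Put $I=\int_0^R\phi_R$, $B=1-\Gamma_R^2/I$ and $\varsigma=(\Gamma_R/I)(2L/x_0)^{1/(2\beta)}$. Compute \eqref{base} with $K=\phi_R/I$ and $w=b_n(x_0/(2L))^{1/\beta}$, and let
\[
\hat u=\check\mu+c+r_n\big(x_0B/2+z_{1-\alpha_0}\,\varsigma\,\hat\sigma(0)\big).
\]

(2) With $h=1/\lceil\ell/b_n\rceil$ and $\hat V(t)=b_n\int P_h(t,s)^2\hat\sigma^2(s)\,ds$, compute
\[
\hat S=\int_0^1\Psi_{\hat V(t)}\Big(\frac{\hat\mu_h(t)-\hat u}{r_n}\Big)dt,\qquad
\hat D=\int_0^1\exp\Big(-\frac{|\hat\mu_h(t)-\hat u|}{r_n}\Big)dt .
\]

(3) Put $\uT=\hat S-C_1\hat D-C_2\min(\hat D,b_n)$, and reject $H_0$ if $\uT>\Delta$.
\end{algorithm}

\begin{theorem}\label{thm2}
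Let Assumption \ref{A1} hold and fix $x,\eta>0$. The tuning constants can be chosen, depending only on $\beta,L,\alpha,x,\eta$ and the integer $\lceil\|\hat\sigma\|_\infty\rceil$, such that the following statements hold.

(a) The bound $\uT$ is honest.

(b) $|\uT-T_c(\mu)|=O_P(D_n(\mu))$, uniformly in $\mu\in\HH$.

(c) For a constant $C$ which does not depend on $n$ or $\mu$,
\[
\liminf_{n\to\infty}\inf_{\mu\in\HH}\p_\mu\big(\uT\ge T_{c+xr_n}(\mu)-\eta D_n(\mu)-Cb_n\big)\ge\pi(x)-\eta .
\]
\end{theorem}

Part (b) is a rate of convergence at every trend. Part (c) sharpens it when $D_n/b_n\to\infty$, that is, when the trend is close to the level on many cells.

\section{Optimality}\label{sec5}

In this section the errors are independent with $\epsilon_{i,n}\sim\mathcal N(0,\sigma^2(i/n))$, where $\sigma$ is positive and Lipschitz. Then Assumption \ref{A1} holds with $g_n=\log n$. The lower bounds apply even if $\sigma$ is known.

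\begin{theorem}\label{thm3}
(a) Let $\mu\in\HH$ be interior and $\varepsilon>0$. There is an $x>0$ such that every honest bound satisfies
\[
\liminf_{n\to\infty}\p_\mu\big(\uT\le T_{c+xr_n}(\mu)\big)\ge1-\alpha-\varepsilon .
\]

(b) Let $\mu\in\HH$ be interior and constant near $0$, with $T_c(\mu)\le\Delta$. For $x>0$ let
\[
\mathcal A_n(\mu,x)=\{f\in\HH:\ T_u(f)=T_{u-xr_n}(\mu)\text{ for all }u\ge c/2\}.
\]
This set is not empty for large $n$, and every honest test satisfies
\[
\limsup_{n\to\infty}\inf_{f\in\mathcal A_n(\mu,x)}\E_f\varphi_n\le\pi(x).
\]

(c) Suppose that $\mu^*(t)=c-c(1-t/(1-\Delta))_+^\beta$ is an interior element of $\HH$. There are $x>0$ and, for large $n$, trends $\mu_n\in\HH$ with $q(\mu_n)=c+x\psi_n$, such that $\limsup_n\E_{\mu_n}\varphi_n\le\alpha$ for every honest test. Moreover, if estimators $\tilde q_n$ and constants $\rho_n>0$ satisfy $(\tilde q_n-q(\mu))/\rho_n\Rightarrow\mathcal N(0,1)$ uniformly on $\HH$, then $\rho_n/\psi_n\to\infty$.
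\end{theorem}

Part (c) shows that the condition $\rho_n/\psi_n\to\infty$ in Theorem \ref{thm1}(a) cannot be weakened by any estimator. Parts (a) and (b) match Theorem \ref{thm2} as follows.

\begin{corollary}\label{cor1}
Let $\mu\in\HH$ be fixed and satisfy Assumption \ref{A2}. The bound of Theorem \ref{thm2} has error $O_P(r_n^\gamma)$. If $\mu$ is interior and $A_+>0$, no honest bound has error $o_P(r_n^\gamma)$ at $\mu$. In the situation of \eqref{Apm} this rate is $n^{-\beta/((2\beta+1)(v+1))}$.
\end{corollary}

\begin{corollary}\label{cor2}
Let $x>0$, and let $\mathcal A_n$ be one of the following sets of alternatives.

(i) $\mathcal A_n=\{f\in\HH:T_{c+xr_n}(f)\ge\Delta+\varepsilon\}$, where $0<\varepsilon<1-\Delta$. Here $L$ and $M$ are so large that $\HH$ has an interior, non-decreasing element which vanishes near $0$ and equals $c$ on $[1-\Delta-\varepsilon,1]$.

(ii) $\mathcal A_n=\mathcal A_n(\mu,x)$, where $\mu$ is as in Theorem \ref{thm3}(b), $T_c(\mu)=\Delta$, and Assumption \ref{A2} holds with $A_->0$ and $\gamma<1/\beta$. In the situation of \eqref{Apm} the last condition reads $v+1>\beta$.

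Then
\[
\sup_{(\varphi_n)\ \mathrm{honest}}\ \liminf_{n\to\infty}\ \inf_{f\in\mathcal A_n}\E_f\varphi_n=\pi(x),
\]
and tests of the form given in Algorithm \ref{alg} come arbitrarily close to the supremum.
\end{corollary}

In both corollaries the statements about Algorithm \ref{alg} hold for all errors satisfying Assumption \ref{A1}.

\section{Further discussion}\label{sec6}

\subsection{Two-sided deviations}

Downward deviations are handled by changing the sign of the data. Adding the two bounds of Theorem \ref{thm2}, each at level $\alpha/2$, gives an honest bound for $\lambda\{|\mu-\mu(0)|>c\}$ with error $O_P(D_n(\mu)+D_n(-\mu))$.

\subsection{Limitations}

For roots with $v+1\le\beta$ we have determined the rate but not the optimal constant. The lower bound in Corollary \ref{cor1} excludes the case $A_+=0$, in which all roots of maximal order are local maxima. Algorithm \ref{alg} uses $\beta$ and $L$. By Theorem \ref{thm3}(a), a bound which is honest over $\HH$ cannot attain a better rate at smoother trends. The constants in the algorithm are chosen for the proof and are not meant for practical use. The test \eqref{test1} is simple to compute, but we have not studied either procedure numerically.

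\section{Proofs of main results}\label{sec7}

We write $b=b_n$, $r=r_n$ and $u_0=\mu(0)+c$. Unnumbered constants $C$ may change from line to line. Lemmas \ref{lemexp}--\ref{lemdec} are stated and proved in the appendix.

\subsection{Proof of Theorem \ref{thm1}}

In all cases $w=o(b)$. By Taylor's formula, $\int K(s)\mu(ws)\,ds-\mu(0)=O(w^\beta)=o(\rho_n)$. Lemma \ref{lemexp}(b) gives
\begin{equation}\label{xi}
\xi:=(\check\mu-\mu(0))/\rho_n=\tau Z_n+o_P(1),\qquad Z_n\sim\mathcal N(0,1).
\end{equation}

(a) By Lemma \ref{lemexp}(a), $\zeta:=\|\hat\mu_h-\mu\|_\infty=O_P(\psi_n)=o_P(\rho_n)$. For all $u$,
\[
T_{u+\rho_n\xi+\zeta}\le\hat T_u\le T_{u+\rho_n\xi-\zeta},
\]
and hence $|\hat q-q(\mu)+\rho_n\xi|\le\zeta$. So $(\hat q-q(\mu))/\rho_n=-\tau Z_n+o_P(1)$. Since $\hat\tau=\tau+o_P(1)$ and $\Phi$ is uniformly continuous, both displays follow. The remaining claims follow from \eqref{dual} and the observation after it.

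(b) Let $\hat F(y)=\lambda\{\hat\mu_h>u_0+y\rho_n\}$. We claim that, for each fixed $y$,
\begin{equation}\label{Fconv}
\rho_n^{-\gamma}(\hat F(y)-T_c)\to\Lambda(y)\quad\text{in probability}.
\end{equation}
By Assumption \ref{A2} this is true with $T_{c+y\rho_n}$ in place of $\hat F(y)$. For the bandwidths of (a), the claim follows from $\zeta=o_P(\rho_n)$, monotonicity and the continuity of $\Lambda$.

Now let $h\asymp b$, and use the notation of Lemma \ref{lemexp}(a). On the event $\|E_h\|_\infty\le r$, whose probability tends to one,
\[
|\hat F(y)-T_{c+y\rho_n}|\le\lambda\{|\mu-u_0-y\rho_n|\le|\hat\mu_h-\mu|\}
\le C\int_0^1e^{(|G_h(t)|-|\mu(t)-u_0-y\rho_n|)/r}\,dt .
\]
The variables $G_h(t)/r$ are centered Gaussian with bounded variances. The expectation of the right-hand side is therefore at most
\[
C\int_0^\infty e^{-s}\,\lambda\{|\mu-u_0-y\rho_n|\le sr\}\,ds .
\]
For fixed $s$ the measure in this integral is $o(\rho_n^\gamma)$, because $r=o(\rho_n)$ and $\Lambda$ is continuous. It is also at most $C(|y|+s)^\gamma\rho_n^\gamma$, because Assumption \ref{A2} implies $\lambda\{|\mu-u_0|\le z\}\le Cz^\gamma$ for all $z>0$. Dominated convergence proves \eqref{Fconv}.

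As $\hat F$ is monotone and $\Lambda$ is continuous, \eqref{Fconv} holds uniformly on compact sets. Since $\hat T_{c+y\rho_n}=\hat F(y+\xi)$, every sequence $y_n=O_P(1)$ satisfies
\[
\rho_n^{-\gamma}(\hat T_{c+y_n\rho_n}-T_c)=\Lambda(y_n+\xi)+o_P(1).
\]
With \eqref{xi}, the choice $y_n=0$ gives the limit law. The choice $y_n=z_{1-\alpha}\hat\tau$ gives the limit $\Lambda(\tau(Z+z_{1-\alpha}))$. If $A_+,A_->0$, this variable has no atom at zero and is positive with probability $\alpha$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}\label{sec72}

In Steps 1--4, $\bar\sigma$ is a given number with $\bar\sigma\ge\|\sigma\|_\infty$. Of the tuning constants, only $\nu,C_1,C_2$ depend on it. Step 5 replaces it by an estimate. Put
\[
\theta(t)=(\mu(t)-u_0)/r,\qquad D=D_n(\mu)=\int_0^1e^{-|\theta(t)|}\,dt,
\]
and note that $T_{c+yr}=\lambda\{\theta>y\}$.

\medskip\noindent\emph{Step 1: the initial value.}
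By Lemma \ref{lemrec}(a) we can choose $x_0\in(0,x)$, $\alpha_0\in(0,\alpha)$ and $R<\infty$ such that, for all $d\ge0$,
\begin{equation}\label{choice}
\Phi\Big(d\,\frac{\Gamma_R}\Gamma\Big(\frac{x_0}x\Big)^{1+1/(2\beta)}-z_{1-\alpha_0}\Big)\ge\Phi(d-z_{1-\alpha})-\frac\eta2 .
\end{equation}
Let $p=\frac12\min(\alpha-\alpha_0,\eta/2)$. The function $\mu(w\,\cdot)$ has seminorm at most $Lw^\beta=x_0r/2$. By Lemma \ref{lemrec}(b), $|\int K(s)\mu(ws)\,ds-\mu(0)|\le x_0Br/2$, and $0\le B<1$. Also $\|K\|_2/\sqrt{nw}=\varsigma r$. Lemma \ref{lemexp} now gives
\[
Y:=(\hat u-u_0)/r=\varsigma\sigma(0)(Z_n+z_{1-\alpha_0})+d_n(\mu)+o_P(1),\qquad0\le d_n(\mu)\le x_0B,
\]
with non-random $d_n(\mu)$. Since $x_0(1-B)/\varsigma=\Gamma_Rx_0(x_0/(2L))^{1/(2\beta)}$, we obtain from \eqref{choice}
\begin{equation}\label{Y}
\p_\mu(Y<0)\le\alpha_0+o(1),\qquad\p_\mu(Y\le x_0)\ge\pi(x)-\eta/2-o(1),
\end{equation}
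uniformly in $\mu$. Moreover, $\p_\mu(|Y|>y_0)\le p/3+o(1)$ for
\[
y_0=\varsigma\bar\sigma(z_{1-p/6}+|z_{1-\alpha_0}|)+x_0+1 .
\]

\medskip\noindent\emph{Step 2: estimation of $D$.}
Let $a=\min(1,(x-x_0)/3)$, and choose $\ell\ge1$ with $C_0L\ell^{-\beta}\le a$, where $C_0$ is the constant in Lemma \ref{lemexp}. Then $b/(2\ell)\le h\le b/\ell$, and that lemma yields
\[
(\hat\mu_h-\hat u)/r=\bar\theta+G+e-Y,\qquad\|\bar\theta-\theta\|_\infty\le a,\qquad\|e\|_\infty=o_P(1).
\]
Here $\bar\theta$ is non-random. The process $G=G_h/r$ is centered Gaussian and independent between cells, with variance
\[
V(t)=b\int P_h(t,s)^2\sigma^2(s)\,ds\le\bar V:=2C_0\ell\bar\sigma^2 .
\]
Furthermore $\|\hat V-V\|_\infty=o_P(1)$. All pathwise bounds below are stated on the event $\{\|e\|_\infty\le1,\ \|\hat V-V\|_\infty\le1\}$, whose probability tends to one.

Let
\[
\Xi=D^{-1}\int_0^1e^{|G(t)|-|\theta(t)|}\,dt,\qquad\text{so that}\quad\E\,\Xi\le2e^{\bar V/2}.
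\]
By the Cauchy--Schwarz inequality, $\int e^{-|G|-|\theta|}\ge D/\Xi$. Since $|(\hat\mu_h-\hat u)/r-\theta|\le|G|+|Y|+2$, it follows that
\begin{equation}\label{Dhat}
e^{-|Y|-2}D/\Xi\le\hat D\le e^{|Y|+2}\,\Xi D .
\end{equation}
Put $N=6e^{y_0+2+\bar V/2}/p$. By Markov's inequality, with probability at least $1-2p/3-o(1)$,
\begin{equation}\label{good1}
|Y|\le y_0\qquad\text{and}\qquad D/N\le\hat D\le ND .
\end{equation}
Note that $N$ does not depend on $\nu$, which has not yet been chosen.

\medskip\noindent\emph{Step 3: the bias after deconvolution.}
Let $\zeta=\eta/(2N^2)$. Choose $\nu\in(0,1]$ with $C_*(\nu/a)e^{y_0+1}\le\zeta/3$, where $C_*$ is the constant in Lemma \ref{lemdec}(b). Define
\[
S(y)=\int_0^1\Psi_{V(t)}\big(\bar\theta(t)+G(t)-y\big)\,dt,\qquad\bar S(y)=\E S(y).
\]
By Lemma \ref{lemdec}(a), $\bar S(y)=\int\Psi_0(\bar\theta(t)-y)\,dt$. We have
\[
\mathbf 1(\theta>y+3a)\le H_a(\bar\theta-y)\le\mathbf 1(\theta>y),
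\]
and $|\bar\theta-y|\ge|\theta|-y_0-1$ for $|y|\le y_0$. Lemma \ref{lemdec}(b) therefore gives
\begin{equation}\label{bias}
T_{c+(y+3a)r}-\zeta D/3\le\bar S(y)\le T_{c+yr}+\zeta D/3,\qquad|y|\le y_0 .
\end{equation}

\medskip\noindent\emph{Step 4: the stochastic error.}
If $\mathbf 1(s+z>0)\ne\mathbf 1(s>0)$, then $|z|\ge|s|$. Hence Lemma \ref{lemdec}(c) implies, for all real $s,z$ and $0\le V\le\bar V+1$,
\begin{equation}\label{env}
|\Psi_V(s+z)-\mathbf 1(s>0)|+|\Psi_V'(s+z)|+|\partial_V\Psi_V(s+z)|\le Ce^{|z|-|s|}.
\end{equation}
Take $s=\theta(t)$. For $|y|\le y_0$, the integrands of $S(y)$ and $S'(y)$ then have standard deviation at most $Ce^{-|\theta(t)|}$. Let $D^{(j)}$ be the integral of $e^{-|\theta|}$ over the $j$th cell. Then $\sum_jD^{(j)}=D$ and $D^{(j)}\le\min(D,b)$. Independence between cells and Minkowski's inequality within cells give
\[
\operatorname{Var}S(y)+\operatorname{Var}S'(y)\le C\sum_j(D^{(j)})^2\le CD\min(D,b).
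\]
We have
\[
\sup_{|y|\le y_0}|S(y)-\bar S(y)|\le|S(0)-\bar S(0)|+\int_{-y_0}^{y_0}|S'(y)-\E S'(y)|\,dy,
\]
so the supremum has expectation at most $C\sqrt{D\min(D,b)}$. By Markov's inequality and the inequality of arithmetic and geometric means, with probability at least $1-p/3$,
\begin{equation}\label{good2}
\sup_{|y|\le y_0}|S(y)-\bar S(y)|\le\zeta D/3+C_3\min(D,b),
\end{equation}
where $C_3$ depends only on the constants chosen so far. Finally, on $\{|Y|\le y_0\}$ the mean value theorem and \eqref{env} give
\begin{equation}\label{rem}
|\hat S-S(Y)|\le C\big(\|e\|_\infty+\|\hat V-V\|_\infty\big)\,\Xi D=o_P(D).
\end{equation}

Put $\mathcal E=\zeta D+C_3\min(D,b)$, $C_1=N\zeta$ and $C_2=NC_3$. By \eqref{bias}, \eqref{good2} and \eqref{rem}, with probability at least $1-p-o(1)$ we have both \eqref{good1} and
\[
T_{c+(Y+3a)r}-\mathcal E\le\hat S\le T_{c+Yr}+\mathcal E .
\]
By \eqref{good1}, the penalty $C_1\hat D+C_2\min(\hat D,b)$ lies between $\mathcal E$ and $N^2\mathcal E$. On the same event, therefore,
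\begin{equation}\label{key}
T_{c+(Y+3a)r}-\eta D-2N^2C_3b\le\uT\le T_{c+Yr}.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Run the algorithm with $\bar\sigma=\lceil\|\hat\sigma\|_\infty\rceil+1$. With probability tending to one, $\bar\sigma$ equals $\lceil\|\sigma\|_\infty\rceil+1$ or $\lceil\|\sigma\|_\infty\rceil+2$. Steps 1--4 apply to both numbers, and $Y$ is the same for both. So \eqref{key}, with the larger of the two values of $N^2C_3$, holds with probability at least $1-2p-o(1)$.

On this event, $Y\ge0$ implies $\uT\le T_c$. Since $x_0+3a\le x$, the inequality $Y\le x_0$ implies $\uT\ge T_{c+xr}-\eta D-Cb$. Parts (a) and (c) now follow from \eqref{Y} and the definition of $p$.

For (b), \eqref{env} gives $|\hat S-T_c|\le Ce^{|Y|+2}\,\Xi D$. By \eqref{Dhat} the penalty satisfies a bound of the same form. Since $Y$ and $\Xi$ are $O_P(1)$, the proof is complete. \hfill$\Box$

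\subsection{Proof of Theorem \ref{thm3}}

If $\beta>1$, the first derivatives of all perturbations below tend to zero uniformly. The constraint $\|\mu'\|_\infty\le M$ is thus preserved for large $n$, and only the seminorm has to be checked.

(a) Take a smooth function $\phi$ on $[0,\infty)$ with $\phi(0)=1$ and support in $[0,1]$. Let $\mu_n=\mu+xr\phi(\cdot/b)$. The perturbation has seminorm at most $x[\phi]_\beta$, so $\mu_n\in\HH$ if $x$ is small. For large $n$ the interval $[0,b]$ contributes to neither $T_c(\mu_n)$ nor $T_{c+xr}(\mu)$, and hence these two numbers are equal. The Kullback--Leibler divergence between $\p_{\mu_n}$ and $\p_\mu$ is at most $Cx^2r^2nb=Cx^2$. By Pinsker's inequality,
\[
\p_\mu\big(\uT>T_{c+xr}(\mu)\big)\le\p_{\mu_n}\big(\uT>T_c(\mu_n)\big)+Cx\le\alpha+Cx+o(1).
\]
The claim follows by taking $x$ small.

(b) Let $\mu$ be constant on $[0,t_0]$. Choose a smooth $\chi$ with $\chi=0$ on $[0,t_0/2]$ and $\chi=1$ on $[t_0,1]$. Let $\phi$ be as in Lemma \ref{lemrec}(c). Put $\delta=xr$, $w=(\delta/(2L))^{1/\beta}$ and
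\[
f_1=\mu+\tfrac\delta2\chi,\qquad f_2=\tfrac\delta2\phi(\cdot/w),\qquad\mu_n^\pm=f_1\mp f_2 .
\]
The function $f_1$ is constant on $[0,t_0/2]$, and $[f_1]_\beta\le[\mu]_\beta+o(1)$. For large $n$ the function $f_2$ is supported in $[0,t_0/4)$, with $[f_2]_\beta=L[\phi]_\beta<L$ and $\|f_2^{(k)}\|_\infty=O(w^{\beta-k})=o(1)$.

Consider the H\"older quotient of $\mu_n^\pm$ at points $s<t$. If $t\le t_0/2$, only $f_2$ contributes. If $s\ge t_0/4$, only $f_1$ contributes. Otherwise $t-s\ge t_0/4$, and the quotient is at most $[\mu]_\beta+o(1)$. Thus $\mu_n^\pm\in\HH$ for large $n$.

On $[0,t_0]$ we have $\mu_n^\pm-\mu_n^\pm(0)=O(\delta)$. On $[t_0,1]$,
\[
\mu_n^--\mu_n^-(0)=\mu-\mu(0),\qquad\mu_n^+-\mu_n^+(0)=\mu-\mu(0)+\delta .
\]
So, for large $n$, $\mu_n^-$ satisfies $H_0$ and $\mu_n^+\in\mathcal A_n(\mu,x)$. By the Neyman--Pearson lemma, an honest test has $\E_{\mu_n^+}\varphi_n\le\Phi(d_n-z_{1-\alpha})+o(1)$, where
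\[
d_n^2=\sum_{i=1}^n\frac{\delta^2\phi^2(i/(nw))}{\sigma^2(i/n)}\to\frac{x^2\|\phi\|_2^2}{\sigma^2(0)}\Big(\frac x{2L}\Big)^{1/\beta}.
\]
Letting $\|\phi\|_2$ tend to $\Gamma$ proves (b).

(c) Let $\delta=x\psi_n$ and $\mu_n=(1+\delta/c)\mu^*$. Then $q(\mu_n)=c+\delta$, and
\[
T_c(\mu_n)=\Delta+(1-\Delta)\big(\delta/(c+\delta)\big)^{1/\beta}\le\Delta+(\delta/c)^{1/\beta}.
\]
Take a smooth $\phi:\mathbb R\to[0,1]$ with support in $(0,1)$ and $\phi=1$ on $[1/4,3/4]$. Choose $A\ge2c^{-1/\beta}$ with $A^{-\beta}[\phi]_\beta<L-[\mu^*]_\beta$. Put $w=A\delta^{1/\beta}$, $J=\lfloor\Delta/w\rfloor$ and
\[
\mu_{n,j}(t)=\mu_n(t)-\delta\,\phi\big((t-1+\Delta)/w-j+1\big),\qquad j=1,\dots,J .
\]
For large $n$ these functions belong to $\HH$, and $T_c(\mu_{n,j})\le T_c(\mu_n)-w/2\le\Delta$.

The perturbations have disjoint supports. Under $\p_{\mu_n}$ the likelihood ratios of the $\p_{\mu_{n,j}}$ are therefore independent. They have mean one and second moment at most
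\[
\exp\big(\delta^2(nw+1)/\min\sigma^2\big)=O\big(n^{Ax^{2+1/\beta}/\min\sigma^2}\big).
\]
Since $J\asymp(n/\log n)^{1/(2\beta+1)}$, the variance of their average tends to zero if $x$ is small. The total variation distance between $\p_{\mu_n}$ and $J^{-1}\sum_j\p_{\mu_{n,j}}$ then tends to zero. This proves the assertion about tests.

If $\tilde q_n$ is uniformly asymptotically normal, then $\p_{\mu_n}(\tilde q_n\le c+\delta)\to1/2$. As $q(\mu_{n,j})\le c$, we also have $\p_{\mu_{n,j}}(\tilde q_n\le c+\delta)\ge\Phi(\delta/\rho_n)-o(1)$ uniformly in $j$. Hence $\delta/\rho_n\to0$. \hfill$\Box$

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

The first claim of Corollary \ref{cor1} is Theorem \ref{thm2}(b) with $D_n=O(r^\gamma)$. The second is Theorem \ref{thm3}(a) with $\varepsilon<1-\alpha$, because $T_c-T_{c+xr}\sim A_+(xr)^\gamma$.

In case (i) of Corollary \ref{cor2}, apply Theorem \ref{thm2} with $\eta<\varepsilon$. Since $D_n\le1$ and $b\to0$, the minimal power is at least $\pi(x)-\eta-o(1)$. Conversely, let $\mu$ be the element of $\HH$ described in (i). It has $T_c(\mu)=0$, and $\mathcal A_n(\mu,x')\subset\mathcal A_n$ for every $x'>x$. Apply Theorem \ref{thm3}(b) and let $x'\downarrow x$.

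In case (ii) the upper bound on the power is Theorem \ref{thm3}(b). For the lower bound fix $x'\in(0,x)$. For $f\in\mathcal A_n$, the images of $\lambda$ under $f-f(0)$ and under $\mu-\mu(0)+xr$ agree on $(c/2,\infty)$. Hence, uniformly in such $f$,
\[
T_{c+x'r}(f)-\Delta\sim A_-(x-x')^\gamma r^\gamma,\qquad D_n(f)\le e^xD_n(\mu)+e^{-c/(2r)}=O(r^\gamma).
\]
Moreover $b=r^{1/\beta}=o(r^\gamma)$. Theorem \ref{thm2}(c), applied with $x'$ and a sufficiently small $\eta$, shows that the minimal power is at least $\pi(x')-\eta-o(1)$. Let $\eta\downarrow0$ and then $x'\uparrow x$. \hfill$\Box$

\appendix
\section{Some technical results}

\subsection{Expansions of the estimators}

\begin{lemma}\label{lemexp}
Let Assumption \ref{A1} hold.

(a) If $b_n=O(h)$, then $\hat\mu_h=\bar\mu_h+G_h+E_h$, where
\[
\bar\mu_h(t)=\int P_h(t,s)\mu(s)\,ds,\qquad G_h(t)=n^{-1/2}\int P_h(t,s)\sigma(s)\,dW(s),
\]
and $\|E_h\|_\infty=o_P(r_n)$. For a constant $C_0$ depending only on $\beta$,
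\[
\|\bar\mu_h-\mu\|_\infty\le C_0Lh^\beta,\qquad\sup_t\int P_h(t,s)^2\,ds\le C_0/h .
\]
The restrictions of $G_h$ to the cells are independent, and $\|G_h\|_\infty=O_P(\sqrt{\log n/(nh)})$.

(b) If $w=O(b_n)$ and $g_n^2=O(nw)$, then, with $Z_n$ standard normal,
\[
\sqrt{nw}\Big(\check\mu-\int_0^RK(s)\mu(ws)\,ds\Big)=\sigma(0)\|K\|_2Z_n+o_P(1).
\]

(c) $\|\hat\sigma-\sigma\|_\infty=o_P(1)$.
\end{lemma}

\begin{proof}
Let $\mathcal R_n=o_P(g_n)$ be the supremum in Assumption \ref{A1}. On $\HH$ we have $|\mu(\lceil ns\rceil/n)-\mu(s)|\le Cn^{-\min(\beta,1)}=o(r_n)$. For $f$ with finite total variation $\mathrm{TV}(f)$, integration by parts gives
\begin{equation}\label{parts}
\Big|\int f(X_n-\mu)-n^{-1/2}\int f\sigma\,dW\Big|\le\big(\|f\|_\infty+\mathrm{TV}(f)\big)\frac{\mathcal R_n}n+C\|f\|_1n^{-\min(\beta,1)} .
\end{equation}

(a) For $f=P_h(t,\cdot)$ we have $\|f\|_\infty+\mathrm{TV}(f)\le C/h$ and $\|f\|_1\le C$. Since $g_n/(nh)=O(g_nr_n^2)=o(r_n)$, the bound on $E_h$ follows. The kernel $P_h$ reproduces polynomials of degree $k$, so Taylor's formula gives the bound on the bias. Different cells use disjoint increments of $W$. Finally, $\|G_h\|_\infty$ is at most $C(nh)^{-1/2}$ times the largest absolute value of $(k+1)/h$ centered normal variables with variances at most $\|\sigma\|_\infty^2$.

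(b) Apply \eqref{parts} to $f=w^{-1}K(\cdot/w)$ and use the continuity of $\sigma$ at $0$.

(c) Let $h=m^{-3}\asymp b_n/\log n$. The polynomial $Q_{k+1}$ is orthogonal to all polynomials of degree at most $k$. By \eqref{parts}, $\max_j|U_j-U_j^0|$ is at most
\[
C\sqrt{nh}\,\big(h^\beta+n^{-\min(\beta,1)}\big)+C\mathcal R_n/\sqrt{nh}=o_P(1).
\]
Here the $U_j^0$ are independent centered normal variables, and the variance of $U_j^0$ is a weighted average of $\sigma^2$ over the $j$th cell. Replacing $U_j$ by $U_j^0$ changes $\hat\sigma$ by at most $\max_j|U_j-U_j^0|$. Each of the $m$ averages of the $(U_j^0)^2$ has variance $O(m^{-2})$. Chebyshev's inequality, a union bound and the uniform continuity of $\sigma$ complete the proof.
\end{proof}

\subsection{Optimal recovery and the deconvolution kernel}

\begin{lemma}\label{lemrec}
(a) The infimum in \eqref{Gam} is attained, and $0<\Gamma_R\uparrow\Gamma<\infty$ as $R\to\infty$. For $R<\infty$ the minimizer $\phi_R$ has bounded variation.

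(b) Let $R<\infty$ and $I=\int_0^R\phi_R$. Then $I\ge\Gamma_R^2$, and $|\int_0^R\phi_R\,(f-f(0))|\le I-\Gamma_R^2$ whenever $[f]_\beta\le1$.

(c) There are compactly supported functions $\phi$ on $[0,\infty)$ with $\phi(0)=1$, $[\phi]_\beta<1$ and $\|\phi\|_2$ arbitrarily close to $\Gamma$.
\end{lemma}

\begin{proof}
Taylor's formula and the equivalence of norms on polynomials show that, on any interval of length one,
\begin{equation}\label{interp}
\max_{j\le k}\|f^{(j)}\|_\infty\le C(\|f\|_2+[f]_\beta).
\end{equation}

(a) A sufficiently dilated smooth bump is admissible, so $\Gamma<\infty$. By \eqref{interp}, the Arzel\`a--Ascoli theorem and Fatou's lemma, the infimum is attained. It is positive because the minimizer is continuous and equals one at $0$. Restriction shows that $\Gamma_R$ is non-decreasing and at most $\Gamma$. As $R\to\infty$, a subsequence of the $\phi_R$ converges locally in $C^k$ to an admissible function on $[0,\infty)$ with norm at most $\lim\Gamma_R$. Hence $\lim\Gamma_R=\Gamma$.

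If $\beta>1$, then $\phi_R$ has a bounded derivative. If $\beta\le1$, every admissible $f$ satisfies $|f(t)|\ge(1-t^\beta)_+$. This monotone function is itself admissible, so it is the minimizer.

(b) The admissible set is convex, so $\int\phi_R(g-\phi_R)\ge0$ for every admissible $g$. Take $g=1\pm(f-f(0))$.

(c) Let $\chi$ be smooth with compact support and $\chi=1$ near $0$, with $0\le\chi\le1$. By \eqref{interp}, the derivatives of $\phi_\infty$ up to order $k$ are bounded. Leibniz' rule then gives $[\phi_\infty\chi(\cdot/R)]_\beta\le1+O(R^{-(\beta-k)})$. The $L^2$ norm of this product is at most $\Gamma$. Take $R$ large and dilate the argument by a factor slightly larger than one.
\end{proof}

\begin{lemma}\label{lemdec}
Let $a,\nu\in(0,1]$ and let $Z$ be standard normal.

(a) $\E\Psi_V(y+\sqrt VZ)=\Psi_0(y)$ for all $y\in\mathbb R$ and $V\ge0$.

(b) $|\Psi_0(y)-H_a(y)|\le C_*(\nu/a)e^{-|y|}$, where $C_*$ is an absolute constant.

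(c) For each $V_0>0$ there is a constant $C=C(a,\nu,V_0)$ such that, for $0\le V\le V_0$,
\[
|\Psi_V(y)-\mathbf 1(y>0)|+|\Psi_V'(y)|+|\partial_V\Psi_V(y)|\le Ce^{-|y|}.
\]
\end{lemma}

\begin{proof}
The Fourier transform $\exp(-\nu^4\omega^4+V\omega^2/2)$ of $\kappa_V$ is even and entire, and it decays rapidly in every horizontal strip. So $\kappa_V$ is real, and moving the contour to $\operatorname{Im}\omega=-2\operatorname{sgn}z$ gives
\begin{equation}\label{tail}
|\kappa_V(z)|+|\kappa_V'(z)|\le C(\nu,V_0)e^{-2|z|}.
\end{equation}
Also $\int\kappa_V=1$.

(a) Comparing Fourier transforms shows that the convolution of $\kappa_V$ with $\mathcal N(0,V)$ is $\kappa_0$.

(b) The function $H_a$ has Lipschitz constant $1/a$ and is constant on each side of $[-2,2]$. Hence
\[
|H_a(y-z)-H_a(y)|\le\frac{|z|}a\mathbf 1(|z|\ge|y|-2)\le\frac{|z|}ae^{|z|+2-|y|}.
\]
We have $\kappa_0(z)=\nu^{-1}\kappa(z/\nu)$ for a fixed function $\kappa$, and $|\kappa(z)|\le Ce^{-2|z|}$ by \eqref{tail} with $\nu=1$. It follows that
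\[
|\Psi_0(y)-H_a(y)|\le\frac\nu ae^{2-|y|}\int|z|e^{|z|}|\kappa(z)|\,dz .
\]

(c) The difference $H_a(y-z)-\mathbf 1(y>0)$ is bounded by one and vanishes for $|z|<|y|-2$. Together with \eqref{tail} this bounds the first term. For the other two terms, $\Psi_V'=H_a'*\kappa_V$ and $\partial_V\Psi_V=-\frac12H_a'*\kappa_V'$, because $\partial_V\kappa_V=-\frac12\kappa_V''$. Since $H_a'$ is a probability density supported in $[0,2]$, the bounds follow from \eqref{tail}.
\end{proof}

\end{document}
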